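# PARTITION INEQUALITIES BREAK THE FACTOR TWO FOR STEINER TREES

Claude

*Autonomous unpublished manuscript*

We study the linear program formed by the partition inequalities for the Steiner tree problem, that is, for network design with node types 0 and 1. We prove that its integrality gap is at most 1.872 on every graph with nonnegative costs. A tree costing at most 15/8 times its value can be found in polynomial time. The best earlier bound we know for this relaxation is 2. The result carries over to the stronger bidirected cut relaxation, for which the best earlier bound we know is 1.898. The same gap bound holds for low-connectivity design with edge-disjoint paths, provided that links may be bought repeatedly and at most two of the node types 0, 1, 2 occur.

---

Partition inequalities supply most of the cutting planes in the algorithm of Grötschel, Monma and Stoer (1992) for designing survivable networks. In one of their instances, strengthening cuts to partitions raised the lower bound from 1,419.65 to 1,474, against an optimum of 1,489. Their real instances had no optional nodes (nodes of type 0). When such nodes are present, they showed that partition inequalities are NP-hard to separate, already for the Steiner tree problem, and they observed that their code slowed down sharply.

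This raises the question of how much partition inequalities are worth when there are nodes of type 0. For spanning trees they close the gap completely (Fulkerson 1971). For Steiner trees they were studied by Grötschel and Monma (1990) and Chopra and Rao (1994). As far as we know, the only worst-case guarantee has been the factor 2 that cut inequalities achieve by themselves (Goemans and Bertsimas 1993).

The factor 2 has been hard to improve even for a stronger linear program. The bidirected cut relaxation implies every partition inequality, and whether its gap is below 2 was open for decades. Byrka, Grandoni and Traub (2024) proved the bound 1.9988, and Paschmanns and Traub (2026) lowered it to 1.898. Their lower bounds are packings of directed cuts, which give no bound for partition inequalities. Relaxations with a variable for every full component have gap at most ln 4 (Goemans et al. 2012). They include the "partition-based" relaxation of Könemann, Pritchard and Tan (2011), which is stronger than the linear program on edge variables considered here.

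We show that the undirected partition inequalities alone have gap at most 1.872. Thus we obtain a smaller constant than the one quoted for the bidirected relaxation, and we obtain it for a weaker relaxation. The result concerns the quality of lower bounds. It does not improve the approximation ratio ln 4 + ε of Byrka et al. (2013).

Our tree comes from a version of the relative greedy algorithm of Zelikovsky (1996). Our lower bound modifies the moat growing of Agrawal, Klein and Ravi (1995) and Goemans and Williamson (1995). We take the overall plan from Byrka, Grandoni and Traub: contract profitable components, and then let moats stay separate for some time after they collide. Paschmanns and Traub refine that plan by choosing the merging times more flexibly. The new ingredient here is a way to keep colliding moats separate using undirected partitions. We flood a buffer between them early and move their common boundary across it.

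Section 1 gives notation and states the main theorem. Section 2 describes the algorithm and reduces its analysis to one lower bound. The buffers are constructed in Section 3 and turned into partitions in Section 4. Section 5 treats nodes of type 2 and says what remains open.

## 1. NOTATION AND DEFINITION OF THE RELAXATION

Let $G=(V,E)$ be a connected graph with nonnegative edge costs $c$. Loops and parallel edges are allowed. Let $R\neq\emptyset$ be the set of *terminals* (nodes of type 1). For $S\subseteq R$, let $\operatorname{smt}(S)$ be the least cost of a tree containing $S$, and put $\mathrm{OPT}:=\operatorname{smt}(R)$.

A *Steiner partition* is a partition $\mathcal W=\{W_1,\dots,W_p\}$ of $V$ in which every part contains a terminal. We write $\delta(\mathcal W)$ for the set of edges joining different parts. The *partition relaxation* is

$$\mathrm{LP}:=\min\{c^Tx \mid x\ge 0,\ \ x(\delta(\mathcal W))\ge |\mathcal W|-1\ \text{ for all Steiner partitions }\mathcal W\}. \tag{1}$$

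Adding the constraints $x\le 1$ cannot lower this value, so our results also hold with them.

**Theorem 1.** *Every instance of the Steiner tree problem satisfies $\mathrm{OPT}\le 1.872\cdot\mathrm{LP}$. A tree containing $R$ of cost at most $\frac{15}{8}\mathrm{LP}$ can be computed in polynomial time.*

In the bidirected cut relaxation, each edge is replaced by two opposite arcs of the same cost. Every node set that contains a terminal but not the root terminal must be entered by arcs of total value at least 1. Summing these constraints over the parts of $\mathcal W$ that miss the root gives the inequality in (1).

**Corollary 1.** *The integrality gap of the bidirected cut relaxation for the Steiner tree problem is at most 1.872.*

Shrinking an edge of cost 0 preserves OPT and does not increase LP. In proving Theorem 1 we therefore assume $c>0$.

### 1.1. Distances and Clusters

We regard each edge $e$ as a segment of length $c_e$. This makes $G$ a compact metric space $X$, with shortest path distance $d$. A *point* is a node or an interior point of an edge. A connected finite union of segments containing $S\subseteq R$ has length at least $\operatorname{smt}(S)$.

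For $t\ge0$, join two terminals if their distance is at most $2t$, and let $\Pi(t)$ be the partition of $R$ into the resulting components. For nonempty $S\subseteq R$, let $N_S(t)$ be the number of classes of $\Pi(t)$ that meet $S$, and put

$$m(S):=\int_0^\infty (N_S(t)-1)\,dt,\qquad N:=N_R,\qquad m:=m(R).$$

Run Kruskal's algorithm on $R$ with the distances $d$. The terminal sets that occur as components, including the singletons, are called *clusters*. A cluster $C$ that is not a singleton is the union of two *children* $P$ and $Q$, and we put $\mu_C:=d(P,Q)/2$. For a singleton we put $\mu_C:=0$.

If $B\subseteq C$ are clusters, then $\mu_B\le\mu_C$. The classes of $\Pi(t)$ are the maximal clusters with $\mu_C\le t$. Hence

$$m(S)=\sum\{\mu_C \mid \text{both children of } C \text{ meet } S\}. \tag{2}$$

In particular, a minimum spanning tree of $(R,d)$ has length $2m$. This length is at most twice the value of the cut relaxation (Goemans and Bertsimas 1993), which consists of the inequalities in (1) with two parts. Therefore

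$$m\le \mathrm{LP}. \tag{3}$$

### 1.2. Quotients and Stability

A *quotient* $G'$ of $G$ is obtained by partitioning $R$ into groups and identifying each group to one terminal. All edges are kept. Objects belonging to $G'$ carry a prime. We write $G/S$ if $S$ is the only group with more than one element.

We may view $\Pi'(t)$ as a partition of $R$. Then

$$\Pi'(t)\ \text{ is the finest common coarsening of }\Pi(t)\text{ and the partition into groups.} \tag{4}$$

Indeed, identification does not increase distances. Conversely, a path of length at most $2t$ between terminals of $G'$ splits at its terminals into paths of $G$. Each of these joins two terminals and has length at most $2t$.

For $G'=G/S$, statement (4) gives $N'(t)=N(t)-(N_S(t)-1)$, and so

$$m'=m-m(S). \tag{5}$$

We call an instance *$\alpha$-stable* if $\operatorname{smt}(S)\ge 2\alpha\, m(S)$ for every nonempty $S\subseteq R$.

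## 2. REDUCTION TO STABLE INSTANCES

The lower bound uses four positive parameters $\alpha,\omega,\nu,\sigma$. Roughly, $\omega$ is the relative width of a buffer, $\nu$ is the factor by which some merges are delayed, and $\sigma$ is the factor by which the others are advanced. Put

$$\beta:=2\alpha-\nu-2\omega,\qquad \psi(y):=y+\frac{\omega}{\beta}(y-\alpha).$$

The parameters are *admissible* if $\alpha,\sigma\le1\le\nu$, $\beta>0$, and

$$3\nu+4\omega\le4\alpha, \tag{6a}$$

$$\psi(\nu-\omega)\le1, \tag{6b}$$

$$\sigma\le\nu-2\omega,\qquad \sigma\,\psi(\nu+\omega)\le\nu. \tag{6c}$$

**Theorem 2.** *Let the parameters be admissible, and let $G'$ be an $\alpha$-stable quotient of $G$. Then the partition relaxation of $G$ satisfies*

$$\mathrm{LP}\ \ge\ \sigma m+(\nu-\sigma)m'.$$

Theorem 2 is proved in Sections 3 and 4. Here we derive Theorem 1 from it, using the four admissible choices in Table I.

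**Table I.** Admissible Parameters (the last two columns are rounded up)

| $j$ | $\alpha_j$ | $\omega_j$ | $\nu_j$ | $\sigma_j$ | $\beta$ | $3\nu+4\omega$ | $\psi(\nu-\omega)$ | $\sigma\psi(\nu+\omega)$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.84 | 0.058 | 1.042 | 0.923 | 0.522 | 3.358 | 1.0000 | 1.0420 |
| 2 | 0.88 | 0.081 | 1.065 | 0.897 | 0.533 | 3.519 | 0.9999 | 1.0643 |
| 3 | 0.92 | 0.102 | 1.089 | 0.877 | 0.547 | 3.675 | 0.9995 | 1.0889 |
| 4 | 0.96 | 0.123 | 1.115 | 0.858 | 0.559 | 3.837 | 0.9991 | 1.1147 |

**Algorithm 1**

*Step 1.* For $j=1,2,3,4$, do Step 2.

*Step 2.* While the current graph has a terminal set $S$ with $\operatorname{smt}(S)<2\alpha_j m(S)$, buy a cheapest tree containing $S$ and identify $S$ to one terminal. Both $\operatorname{smt}$ and $m$ refer to the current graph.

*Step 3.* Buy the shortest paths corresponding to a minimum spanning tree on the remaining terminals.

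*Step 4.* The edges bought connect $R$ in $G$. Return a tree among them that contains $R$.

**Proof of Theorem 1.** Let $m_0$ be the value of $m$ in $G$, and let $m_j$ be its value after round $j$. By (5), round $j$ costs at most $2\alpha_j(m_{j-1}-m_j)$. Step 3 costs at most $2m_4$. The tree $T$ returned therefore satisfies

$$c(T)\le 2\,[\,0.84\,m_0+0.04\,(m_1+m_2+m_3+m_4)\,]. \tag{7}$$

The graph after round $j$ is an $\alpha_j$-stable quotient of $G$, so Theorem 2 gives

$$m_j\le\frac{\mathrm{LP}-\sigma_jm_0}{\nu_j-\sigma_j}.$$

The four denominators are 0.119, 0.168, 0.212 and 0.257. Thus

$$\sum_j\frac1{\nu_j-\sigma_j}\le22.964,\qquad \sum_j\frac{\sigma_j}{\nu_j-\sigma_j}\ge20.570.$$

Substituting in (7) and using (3), we obtain

$$c(T)\le2\,[\,0.91856\,\mathrm{LP}+0.0172\,m_0\,]\le1.872\,\mathrm{LP}.$$

For the running time we use the following theorem of Borchers and Du (1997). Let $k\ge2$ and $\rho:=1+1/\lfloor\log_2k\rfloor$. Every terminal set $S$ has subsets $S_1,\dots,S_q$ of size at most $k$ that form a connected hypergraph on $S$ and satisfy $\sum_i\operatorname{smt}(S_i)\le\rho\operatorname{smt}(S)$.

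Connectedness implies $N_S(t)-1\le\sum_i(N_{S_i}(t)-1)$, and so $m(S)\le\sum_i m(S_i)$. Hence an instance is $\alpha$-stable as soon as $\operatorname{smt}(S)\ge2\rho\alpha\, m(S)$ holds for all terminal sets of size at most $k$.

Fix $k$ with $\rho\le1.001$. In Step 2, examine only sets of size at most $k$, and use the threshold $2\rho\alpha_jm(S)$. There are polynomially many such sets, their cheapest trees can be computed in polynomial time, and fewer than $|R|$ identifications occur. Each round still ends with an $\alpha_j$-stable quotient. The right-hand side of (7) is multiplied by at most $\rho$, and $1.001\cdot1.872<15/8$. ∎

**Corollary 2.** *If a minimum spanning tree of $(R,d)$ has length $\mathrm{OPT}$, then $\mathrm{OPT}\le\frac74\mathrm{LP}$.*

**Proof.** By (5), $2m=\mathrm{OPT}\le\operatorname{smt}(S)+2(m-m(S))$ for every $S$. So $G$ is 1-stable. Apply Theorem 2 with $G'=G$ and the admissible parameters $(\alpha,\omega,\nu,\sigma)=(1,\frac17,\frac87,\frac45)$. ∎

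## 3. MOATS WITH BUFFERS

Throughout this section and Section 4.1, the parameters are admissible and the instance is $\alpha$-stable. The results will be applied to $G'$, but we omit the primes.

To see the idea, consider two terminals joined by a path of length 2. Ordinary moats meet at time 1. By then each piece of the path has used up its length by being on the border between a moat and dry land.

Instead, flood the middle piece of length $2\omega$ all at once, at time $1-\omega$. This piece is never on such a border. Its length can therefore pay for a boundary between the two moats until time $1+\omega$. In a general graph there are edges running in other directions, and buffers might interfere with one another. The definitions below deal with the first difficulty, and stability excludes the second.

### 3.1. Flooding Times

For every cluster $C$ we define a function $f_C$ on $X$. For a singleton, let $f_{\{t\}}(v):=d(t,v)$. If $C$ has children $P,Q$ and $\mu=\mu_C$, put

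$$a_C:=\frac{f_P+f_Q}2,\qquad s_C:=\frac{f_P-f_Q}2,\qquad h_C:=a_C-\omega\mu .$$

The *buffer* of $C$ is the compact set

$$Z_C:=\{z\in X\mid |s_C(z)|\le\omega\mu,\ \ h_C(z)\le\nu\mu\}.$$

With the minimum over an empty set taken to be $\infty$, define

$$f_C(v):=\min\Big\{f_P(v),\ f_Q(v),\ \min_{z\in Z_C}\big(h_C(z)+d(z,v)\big)\Big\}. \tag{8}$$

By induction, $f_C$ and $h_C$ are 1-Lipschitz. Let

$$g_C:=\min\{f_P,f_Q,h_C\}=a_C-\max\{|s_C|,\omega\mu\}.$$

The last term in (8) is at least $h_C(v)$, with equality when $v\in Z_C$. It follows that

$$f_C(v)\ge g_C(v),\quad\text{with equality if } |s_C(v)|\ge\omega\mu \text{ or } g_C(v)\le\nu\mu. \tag{9}$$

The next lemma shows that a point can be flooded early only if it has a cheap connection to several terminals.

**Lemma 1.** *For every cluster $C$ and point $v$, there are a nonempty set $S\subseteq C$ and a connected finite union of segments $K\supseteq S\cup\{v\}$ such that*

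$$\operatorname{length}(K)\le f_C(v)+(\nu+2\omega)\,m(S), \tag{10a}$$

$$d(v,S)\le f_C(v)+\omega\, m(S). \tag{10b}$$

*If $C$ has children $P,Q$ and $f_C(v)<\min\{f_P(v),f_Q(v)\}$, then $S$ can be chosen with $m(S)\ge\mu_C$.*

We call $S$ a *witness* for $C$ at $v$.

**Proof.** For a singleton, take a shortest path. If $f_C(v)$ equals $f_P(v)$ or $f_Q(v)$, use a witness for that child.

Otherwise $f_C(v)=h_C(z)+d(z,v)$ for some $z\in Z_C$. Take witnesses $S_P,S_Q$ for $P,Q$ at $z$, and put $S:=S_P\cup S_Q$. By (2), $m(S)=m(S_P)+m(S_Q)+\mu_C$. Let $K$ be the union of the two connected sets and a shortest path from $z$ to $v$. Inequality (10a) follows from

$$f_P(z)+f_Q(z)=2h_C(z)+2\omega\mu_C\le h_C(z)+(\nu+2\omega)\mu_C .$$

Averaging (10b) for the two children gives

$$d(z,S)\le h_C(z)+\omega\mu_C+\tfrac{\omega}{2}\big(m(S_P)+m(S_Q)\big)\le h_C(z)+\omega\, m(S).$$

Adding $d(z,v)$ proves (10b). ∎

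Suppose that $S_1,\dots,S_q$ are witnesses for clusters $B_1,\dots,B_q$ at the same point $v$. The corresponding sets $K$ have a connected union. Stability and (10a) therefore give

$$\sum_i f_{B_i}(v)\ \ge\ 2\alpha\Big[m\Big(\bigcup_iS_i\Big)-\sum_im(S_i)\Big]+\beta\sum_im(S_i). \tag{11}$$

This is our only use of stability in the proof of Theorem 2.

### 3.2. Buffers Are Not Flooded Too Early

**Lemma 2.** *Let $C$ be a cluster and $v$ a point.*

a. *If $C$ is not a singleton, then $a_C(v)\ge(\nu-\omega)\mu_C$.*

b. *We have $f_C(v)\ge\sigma\, d(v,R)$.*

**Proof.** Let $C$ have children $P,Q$, and put $\mu:=\mu_C$. Take witnesses $S_P,S_Q$ at $v$, and put $u:=m(S_P)+m(S_Q)$. By (2) and (11), $2a_C(v)\ge2\alpha\mu+\beta u$. Together with (10b), this gives

$$\frac{d(v,P)+d(v,Q)}2\ \le\ a_C(v)+\frac{\omega u}2\ \le\ \mu\,\psi\!\left(\frac{a_C(v)}{\mu}\right). \tag{12}$$

The left-hand side is at least $\mu$, and $\psi$ is strictly increasing. So (6b) proves part a.

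Now let $z\in Z_C$ and $y:=a_C(z)/\mu$. By part a and the definition of $Z_C$, we have $y\in[\nu-\omega,\nu+\omega]$. The affine inequality $\sigma\psi(y)\le y-\omega$ holds at both ends of this interval by (6b) and (6c), and so it holds throughout. Applying (12) at $z$ yields

$$\sigma\, d(z,R)\le\sigma\mu\,\psi(y)\le h_C(z).$$

Since $\sigma\le1$, the last term of (8) is at least $\sigma\, d(v,R)$. Part b is clear for singletons, and follows in general by induction. ∎

### 3.3. Buffers Do Not Interfere

**Lemma 3.** *Let $C$ have children $P,Q$, in either order. Let $z\in Z_C$ and $h:=h_C(z)$. Suppose that $B\subseteq P$ is a cluster with children $B_1,B_2$ such that*

$$f_B(z)=f_P(z),\qquad h<\nu\mu_B,\qquad f_{B_1}(z)\le f_{B_2}(z).$$

*Then $f_{B_1}(z)=f_P(z)$ and $f_{B_2}(z)-f_{B_1}(z)>\nu\mu_B-h$.*

**Proof.** Put $\mu:=\mu_C$, so that $\mu_B\le\mu$. All functions below are evaluated at $z$. Since $z\in Z_C$,

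$$f_P+f_Q=2h+2\omega\mu,\qquad f_P\le h+2\omega\mu. \tag{13}$$

Suppose first that $f_B<f_{B_1}$. By Lemma 1, $B$ has a witness $S$ with $m(S)\ge\mu_B$. Applying (11) to $B$ and $Q$ gives

$$2\alpha\mu+\beta\mu_B\le f_B+f_Q=2h+2\omega\mu<2\nu\mu_B+2\omega\mu .$$

Consequently

$$(2\alpha-2\omega)\mu<(3\nu+2\omega-2\alpha)\mu_B\le(3\nu+2\omega-2\alpha)\mu,$$

contrary to (6a). Hence $f_{B_1}=f_B=f_P$.

Suppose next that $f_{B_2}\le f_P+\nu\mu_B-h$. By (13), $f_{B_2}\le\nu\mu_B+2\omega\mu$. Apply (11) to $B_1$, $B_2$ and $Q$. By (2), the bracket in (11) equals $\mu+\mu_B$. Thus

$$2\alpha(\mu+\mu_B)\le (f_P+f_Q)+f_{B_2}\le2h+\nu\mu_B+4\omega\mu<3\nu\mu_B+4\omega\mu .$$

So $(2\alpha-4\omega)\mu<(3\nu-2\alpha)\mu_B\le(3\nu-2\alpha)\mu$, again contrary to (6a). ∎

## 4. PACKING PARTITION INEQUALITIES

We shall define one partition for every time $\theta\ge0$ and sign $\xi\in\{-1,1\}$. The *measure* of a set of pairs $(\theta,\xi)$ is its Lebesgue measure in $\theta$, averaged over the two signs. For each sign, every set that we measure is a finite union of intervals.

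### 4.1. Labels

For a cluster $C$ and a point $v$, define the label $\ell_C(v)=\ell_C(v;\theta,\xi)$ recursively. If $\theta\ge\nu\mu_C$, let $\ell_C(v):=C$. This covers all singletons. Otherwise put

$$\tau_C:=\xi\cdot\min\Big\{\frac{\nu\mu_C-\theta}2,\ \omega\mu_C\Big\},\qquad
\ell_C(v):=\begin{cases}\ell_P(v)&\text{if } s_C(v)\le\tau_C,\\ \ell_Q(v)&\text{if } s_C(v)>\tau_C,\end{cases}$$

where the children $P,Q$ are ordered as in the definition of $s_C$.

**Lemma 4.** *For every terminal $t$, we have $f_R(t)=0$, and $\ell_R(t)$ is the class of $\Pi(\theta/\nu)$ containing $t$.*

**Proof.** By (8) and Lemma 2b, $f_C(t)=0$ for every cluster $C$ containing $t$. If $t$ lies in the child $P$ of $C$, then Lemma 2a and (6c) give

$$s_C(t)=-a_C(t)\le-(\nu-\omega)\mu_C<-\omega\mu_C.$$

Similarly, $s_C(t)>\omega\mu_C$ if $t\in Q$. So the recursion always enters the child containing $t$. It stops at the first cluster with $\mu_C\le\theta/\nu$. ∎

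Let $D_C(v,w)$ be the measure of the set of pairs $(\theta,\xi)$ such that

$$\theta\ge\max\{f_C(v),f_C(w)\}\quad\text{and}\quad\ell_C(v)\ne\ell_C(w).$$

The next lemma says that the length of a short segment pays both for the border with dry land and for the boundaries between moats.

**Lemma 5.** *For every cluster $C$, each point $v$ has a neighborhood in which all points $w$ satisfy*

$$|f_C(v)-f_C(w)|+D_C(v,w)\le d(v,w). \tag{14}$$

**Proof.** We use induction on $|C|$. For a singleton, $D_C=0$ and the claim is clear. Let $C$ have children $P,Q$, and put $\mu:=\mu_C$.

*Case 1: $|s_C(v)|>\omega\mu$.* Suppose that $s_C(v)<-\omega\mu$; the other sign is handled in the same way. The same inequality holds near $v$. There $f_C=f_P$ by (9), and $\ell_C=\ell_P$ for $\theta<\nu\mu$. For $\theta\ge\nu\mu$, both $\ell_C$ and $\ell_P$ are constant. Thus $D_C(v,w)=D_P(v,w)$ for $w$ near $v$, and the induction hypothesis applies.

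*Case 2: $|s_C(v)|\le\omega\mu$.* If $f_C(v)\ge\nu\mu$ or $f_C(w)\ge\nu\mu$, then $D_C(v,w)=0$, and (14) holds because $f_C$ is 1-Lipschitz. So assume that both values are below $\nu\mu$. By (9), $f_C=g_C$ at both points. Moreover, $v\in Z_C$ and $f_C(v)=h_C(v)=:h$. Only times $\theta\in[h,\nu\mu)$ contribute to $D_C(v,w)$.

We first claim that for $w$ near $v$, for all $\theta\ge h$, and for both signs,

$$\ell_P(w)=\ell_P(v)\quad\text{and}\quad\ell_Q(w)=\ell_Q(v). \tag{15}$$

Start with $B=P$. As long as $B$ is not a singleton and $\nu\mu_B>h$, apply Lemma 3 at $z=v$ and pass to $B_1$. The lemma guarantees that $f_{B_1}(v)=f_P(v)$, so the process can be repeated. It produces a chain of clusters that does not depend on $\theta$ or $\xi$.

Every cluster $B$ that this process leaves satisfies

$$|s_B(v)|>(\nu\mu_B-h)/2.$$

Choose a neighborhood of $v$ in which these finitely many strict inequalities persist, with the same signs of $s_B$. For $h\le\theta<\nu\mu_B$ we have $|\tau_B|\le(\nu\mu_B-h)/2$. So the recursions for $\ell_P(v)$ and $\ell_P(w)$ both follow the chain. They stop at the same cluster, at the latest at its end. The same argument applies to $Q$, which proves (15).

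Let $I$ be the closed interval between $s_C(v)$ and $s_C(w)$, and let $J:=[-\omega\mu,\omega\mu]$. By (15), at a contributing time the labels of $v$ and $w$ can differ only if $\tau_C\in I$.

Lemma 2a gives $h\ge(\nu-2\omega)\mu$. Hence $\tau_C=\xi(\nu\mu-\theta)/2$ at all contributing times. For each sign, $\tau_C$ moves at speed $1/2$ within one half of $J$. Averaging over the two signs gives

$$D_C(v,w)\le\operatorname{length}(I\cap J).$$

On the other hand, the formula $g_C=a_C-\max\{|s_C|,\omega\mu\}$ gives

$$|f_C(v)-f_C(w)|\le|a_C(v)-a_C(w)|+\operatorname{length}(I\setminus J).$$

The left-hand side of (14) is therefore at most

$$|a_C(v)-a_C(w)|+|s_C(v)-s_C(w)|=\max\{|f_P(v)-f_P(w)|,\ |f_Q(v)-f_Q(w)|\}.$$

This is at most $d(v,w)$. ∎

### 4.2. Returning to the Original Graph

We now restore the primes. Labels constructed in $G'$ do not distinguish terminals that have been identified. We refine them using the clusters of $G$, and show that the refinement costs nothing.

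**Proof of Theorem 2.** Let $\pi:X\to X'$ be the natural map. It is 1-Lipschitz and satisfies $d'(\pi(v),R')=d(v,R)$. Apply the preceding construction to $G'$, and put

$$F(v):=f_{R'}(\pi(v)),\qquad \ell(v):=\ell_{R'}(\pi(v)).$$

*Colors.* Fix $(\theta,\xi)$. A point $v\in X$ with $F(v)>\theta$ receives the color "dry." If $F(v)\le\theta$, then $d(v,R)\le\theta/\sigma$ by Lemma 2b. Any two terminals nearest to $v$ are then within distance $2\theta/\sigma$, so they all lie in one class $A(v)$ of $\Pi(\theta/\sigma)$. In this case we give $v$ the color $(\ell(v),A(v))$.

*The load on an edge.* Let $L(v,w)$ be the measure of the set of pairs $(\theta,\xi)$ for which $v$ and $w$ have different colors. The function $L$ satisfies the triangle inequality.

Fix $v$. If $w$ is close enough to $v$, then every terminal nearest to $w$ is also nearest to $v$, because $R$ is finite. Hence $A(w)=A(v)$ whenever neither point is dry. The pairs $(\theta,\xi)$ for which exactly one of the two points is dry have measure $|F(v)-F(w)|$. Lemma 5 now shows that

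$$L(v,w)\le d(v,w)\quad\text{for all } w \text{ in a neighborhood of } v. \tag{16}$$

Parametrize an edge $e$ by $[0,c_e]$, and let $y^*$ be the supremum of those $y$ with $L(0,y)\le y$. By (16) at $y^*$ and the triangle inequality, $L(0,y^*)\le y^*$. If $y^*<c_e$, the same argument would extend this inequality beyond $y^*$. Consequently

$$L(v,w)\le c_e\quad\text{for every edge } e=vw. \tag{17}$$

*The number of parts.* Group the nodes of $G$ by color. Merge all groups without a terminal into one group that has a terminal. This gives a Steiner partition $\mathcal W(\theta,\xi)$, and the ends of every edge in $\delta(\mathcal W(\theta,\xi))$ have different colors.

By Lemma 4, the color of a terminal is the pair formed by its classes in $\Pi'(\theta/\nu)$ and $\Pi(\theta/\sigma)$. Consider the bipartite graph whose nodes are the classes of these two partitions of $R$, with an edge for each nonempty intersection. Its number of edges is the number $p(\theta)$ of parts of $\mathcal W(\theta,\xi)$.

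The components of this bipartite graph correspond to the classes of the finest common coarsening of the two partitions. Since $\theta/\nu\le\theta/\sigma$, this coarsening is $\Pi'(\theta/\sigma)$ by (4). The number of edges of a graph is at least its number of nodes minus its number of components. Thus

$$p(\theta)\ \ge\ N(\theta/\sigma)+N'(\theta/\nu)-N'(\theta/\sigma). \tag{18}$$

*Conclusion.* Let $x$ be feasible for (1). Integrate the inequalities $x(\delta(\mathcal W(\theta,\xi)))\ge p(\theta)-1$ over $(\theta,\xi)$. By (17) and (18),

$$c^Tx\ \ge\ \sum_{e=vw\in E}L(v,w)\,x_e\ \ge\ \int_0^\infty(p(\theta)-1)\,d\theta\ \ge\ \sigma m+\nu m'-\sigma m'. \qquad ∎$$

## 5. NODES OF TYPE 2

In the **2ECON** problem, each node has a type $r_v\in\{0,1,2\}$. Every two nodes $s,t$ must be joined by $\min\{r_s,r_t\}$ edge-disjoint paths. In this section a link may be bought several times, with each copy paid for.

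The *cut inequalities* require $x(\delta(W))\ge\min\{r_s,r_t\}$ for $s\in W$ and $t\notin W$, where $\delta(W)$ is the set of edges leaving $W$. The partition inequalities of Grötschel, Monma and Stoer imply those in (1), with $R$ the set of nodes of positive type.

**Theorem 3.** *Suppose that links may be bought repeatedly and that at most two of the types 0, 1, 2 occur. If $x\ge0$ satisfies all cut and partition inequalities, then some feasible network costs at most $1.872\,c^Tx$. The factor is at most $5/3$ if type 0 is absent, and at most $3/2$ if type 1 is absent.*

**Proof.** If type 2 is absent, apply Theorem 1. If type 1 is absent, the factor $3/2$ relative to the cut relaxation is due to Goemans and Bertsimas (1993).

Suppose that type 0 is absent. We use a standard parity correction, mixing a tree with a fractional solution as in An, Kleinberg and Shmoys (2015). The partition inequalities describe the dominant of the spanning tree polytope (Fulkerson 1971). So a minimum spanning tree $T$ has $c(T)\le c^Tx$. If fewer than two nodes have type 2, then $T$ is feasible.

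Otherwise, let $T_2$ be the smallest subtree of $T$ containing all nodes of type 2. Let $O$ be its set of odd-degree nodes and $\chi^{T_2}$ its incidence vector, and put

$$y:=\tfrac12x+\tfrac16\chi^{T_2}.$$

Let $|W\cap O|$ be odd, so that $|\delta(W)\cap T_2|$ is odd. If $W$ separates two nodes of type 2, then $y(\delta(W))\ge1$ by the cut inequality. If it does not, all leaves of $T_2$ lie on one side of the cut. Then $|\delta(W)\cap T_2|\ne1$, and $y(\delta(W))\ge\frac12+\frac36=1$.

By Edmonds and Johnson (1973), there is an edge set $Y$ of cost at most $c^Ty$ whose set of odd-degree nodes is $O$. In the multigraph $T_2+Y$, the component containing $T_2$ is Eulerian and so has no bridge. Thus $T+Y$ is feasible. Its cost is at most $(1+\frac12+\frac16)\,c^Tx$. ∎

We have not improved the factor 2 of Jain (2001) when all three types occur, or when type 2 occurs and each link may be bought only once. For the Steiner tree problem, the exact gap of (1) also remains open. It is at least $6/5$, by the examples of Vicari (2020) for the bidirected relaxation, and at most 1.872 by Theorem 1.

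## REFERENCES

Agrawal, A., P. Klein and R. Ravi. 1995. When Trees Collide: An Approximation Algorithm for the Generalized Steiner Problem on Networks. *SIAM J. Comput.* **24**, 440–456.

An, H.-C., R. Kleinberg and D. B. Shmoys. 2015. Improving Christofides' Algorithm for the s-t Path TSP. *J. ACM* **62**, Article 34.

Borchers, A., and D.-Z. Du. 1997. The k-Steiner Ratio in Graphs. *SIAM J. Comput.* **26**, 857–869.

Byrka, J., F. Grandoni, T. Rothvoß and L. Sanità. 2013. Steiner Tree Approximation via Iterative Randomized Rounding. *J. ACM* **60**, Article 6.

Byrka, J., F. Grandoni and V. Traub. 2024. The Bidirected Cut Relaxation for Steiner Tree Has Integrality Gap Smaller Than 2. In *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Chopra, S., and M. R. Rao. 1994. The Steiner Tree Problem I: Formulations, Compositions and Extension of Facets. *Math. Prog.* **64**, 209–229.

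Edmonds, J., and E. L. Johnson. 1973. Matching, Euler Tours and the Chinese Postman. *Math. Prog.* **5**, 88–124.

Fulkerson, D. R. 1971. Blocking and Anti-Blocking Pairs of Polyhedra. *Math. Prog.* **1**, 168–194.

Goemans, M. X., and D. J. Bertsimas. 1993. Survivable Networks, Linear Programming Relaxations and the Parsimonious Property. *Math. Prog.* **60**, 145–166.

Goemans, M. X., N. Olver, T. Rothvoß and R. Zenklusen. 2012. Matroids and Integrality Gaps for Hypergraphic Steiner Tree Relaxations. In *Proceedings of the 44th ACM Symposium on Theory of Computing*.

Goemans, M. X., and D. P. Williamson. 1995. A General Approximation Technique for Constrained Forest Problems. *SIAM J. Comput.* **24**, 296–317.

Grötschel, M., and C. L. Monma. 1990. Integer Polyhedra Arising From Certain Network Design Problems With Connectivity Constraints. *SIAM J. Discr. Math.* **3**, 502–523.

Grötschel, M., C. L. Monma and M. Stoer. 1992. Computational Results With a Cutting Plane Algorithm for Designing Communication Networks With Low-Connectivity Constraints. *Opns. Res.* **40**, 309–330.

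Jain, K. 2001. A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica* **21**, 39–60.

Könemann, J., D. Pritchard and K. Tan. 2011. A Partition-Based Relaxation for Steiner Trees. *Math. Prog.* **127**, 345–370.

Paschmanns, P., and V. Traub. 2026. The Bidirected Cut Relaxation for Steiner Tree: Better Integrality Gap Bounds and the Limits of Moat Growing. Preprint.

Vicari, R. 2020. Simplex Based Steiner Tree Instances Yield Large Integrality Gaps for the Bidirected Cut Relaxation. Preprint.

Zelikovsky, A. 1996. Better Approximation Bounds for the Network and Euclidean Steiner Tree Problems. Technical Report CS-96-06, University of Virginia.
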